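# Online Versus Statistical Learning Under Symmetry : A Quadratic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex learning problem is specified by a hypothesis set and a set of possible gradients. In general, the number of rounds needed to learn it online is not bounded by any function of the number of i.i.d. samples needed. We show that symmetry changes this. Suppose both sets are invariant under sign changes of the coordinates, or more generally under left and right orthogonal transformations of matrix blocks. Then the minimax average regret after $n^2$ rounds is at most an absolute constant times the minimax excess risk with $n$ samples. The bound involves neither the dimension nor a cotype assumption.

The square cannot be improved, even for dual pairs of permutation invariant or orthogonally invariant norms. There is also a single sign invariant problem with statistical rate $n^{-1/2}$ and online rate $n^{-1/4}$. Finally, the martingale type $p$ constant of a sign invariant norm is at most $400$ times the square of its Rademacher type $p$ constant, and the exponent two is optimal for every $p\in(1,2]$.

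## 1 Introduction

A learner may face instances drawn independently from a fixed distribution, or instances chosen one at a time by an adversary. The second task can be arbitrarily harder, as thresholds on a line show. Yet for the convex problems met in practice, online algorithms such as mirror descent tend to be statistically near optimal.

Sridharan [19, Chapter 8] explained this through the geometry of the hypothesis set $\mathcal H$ and the gradient set $\mathcal X$, which need not be dual to each other. One of his sufficient conditions is that the norm dual to $\mathcal H$ be a Banach lattice of finite cotype. The resulting comparison deteriorates with the cotype parameters, and for the $\ell_1$ ball these already depend on the dimension.

The $\ell_p$, group norm and Schatten norm pairs of [19] share a simpler feature: $\mathcal H$ and $\mathcal X$ have a large group of symmetries in common. We ask how much harder online learning can be than statistical learning when this is all we know. Informally, the answer is :

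**If $n$ samples suffice in the statistical framework, then $n^2$ rounds suffice in the online framework, and order $n^2$ rounds may be needed.**

### 1.1 Overview

Section 2 fixes the setting. Section 3 introduces two lower bounds on the statistical rate and shows that together they control the online rate. Section 4 contains the upper bounds and Section 5 the matching examples. Proofs are collected in Section 6, and we close with a discussion in Section 7.

### 1.2 Main Contributions

1. Upper bounds
   - A dimension free quadratic comparison for all sign invariant pairs and their matrix analogs (Theorem 4).
   - For dual sign invariant pairs, the inequality $C_p\le 400\,(C_p^{\rm iid})^2$ between the two type constants (Theorem 5). The bound in [19, Section 8.3.1] has exponent $2q+1\ge5$, where $q=p/(p-1)$.
2. Lower bounds
   - One family of norms showing that both squares are optimal (Theorem 6).
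   - Problems whose online rate exponent is exactly half their statistical exponent (Corollary 7).

### 1.3 Bibliographic Notes

The closest earlier work is [19, Chapter 8], which builds on [16, 18]. Foster, Rakhlin and Sridharan [8] bound regret by empirical Rademacher complexity, with a factor governed by the UMD constant of the norm. Cheng, Levy and Duchi [5] study sign invariant sets and prove optimality of diagonally preconditioned methods under quadratic convexity. Our comparison needs neither hypothesis.

The qualitative theory of uniformly convex and smooth renormings of lattices is classical; see Figiel [7] and Lindenstrauss and Tzafriri [13]. For $p=2$ it may be possible to obtain the order of Theorem 5 by tracking constants in that theory. We know of no earlier form of Theorem 4 or of the matching lower bounds.

Several tools are borrowed. The square root of a likelihood ratio is used as in Kakutani [11]. Our sampling functional is a version of the $\ell_1$–$\ell_2$ interpolation norm in Montgomery-Smith [14], and (10) below is a concave function inequality of the kind in Burkholder [4]. Norms built from paths in a tree go back to James [10]. Lattice counterexamples to other martingale inequalities were given by Bourgain [3] and Garling [9]. Simulating coordinates by widely separated scales of a symmetric norm is an idea of Lindenstrauss [12] and Davis [6].

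## 2 Preliminary Setup and Notations

Let $\mathcal H,\mathcal X$ be compact, convex, centrally symmetric subsets of a finite dimensional inner product space. Put $\|y\|=\sup_{h\in\mathcal H}\langle h,y\rangle$. For the linear losses $\langle\cdot,x\rangle$ with $x\in\mathcal X$, let $\mathcal V_T$ be the minimax average regret after $T$ rounds. Let $\mathcal V_n^{\rm iid}$ be the minimax expected excess risk of proper learning from $n$ samples.

The statistical and sequential Rademacher complexities are
$$
\mathcal R_n=\sup_{x_1,\dots,x_n\in\mathcal X}\frac1n\,\mathbb E\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|,\qquad 
\mathfrak R_T=\sup_{(x_t)}\frac1T\,\mathbb E\Big\|\sum_{t=1}^T\epsilon_tx_t\Big\| .
$$
Here the $\epsilon_t$ are independent uniform signs. The second supremum is over $\mathcal X$-valued trees, that is, predictable sequences $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})$. From [19, Chapters 7 and 8] we have
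$$
\mathfrak R_T\le\mathcal V_T\le2\mathfrak R_T,\qquad \mathcal V_n^{\rm iid}\le2\mathcal R_n. \tag{1}
$$
A routine Bayesian argument, included for completeness, reverses the last inequality.

**Lemma 1.** *For every pair and every $n$, $\ \mathcal R_n\le9\,\mathcal V_n^{\rm iid}$.*

**Definition 1.** A subset of $\bigoplus_\alpha\mathbb R^{k_\alpha\times d_\alpha}$ is *block invariant* if it is preserved by $(y_\alpha)_\alpha\mapsto(U_\alpha y_\alpha V_\alpha)_\alpha$ for all orthogonal matrices $U_\alpha,V_\alpha$. If all blocks are $1\times1$, we call it *sign invariant*.

A single block gives the orthogonally invariant matrix norms, and blocks of size $k\times1$ give group norms with Euclidean groups.

The pair is *dual* if $\mathcal X$ is the unit ball of $\|\cdot\|$. For a dual pair and $p\in(1,2]$, the martingale type constant $C_p$ is the least $C$ such that
$$
\mathbb E\Big\|\sum_t\epsilon_tx_t\Big\|^p\le C^p\sum_t\mathbb E\|x_t\|^p
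$$
for all finite predictable sequences [15]. Restricting to deterministic sequences defines the Rademacher type constant $C_p^{\rm iid}$.

Throughout, $q=p/(p-1)$, and $K$ denotes an absolute constant that may change between occurrences. We write $y[j]$ for a coordinate of $y$. Products, powers and maxima of vectors are coordinatewise. The symbol $\mathbb E_t$ denotes expectation given $\epsilon_1,\dots,\epsilon_t$.

We use two consequences of the inequalities of Ball, Carlen and Lieb [1] for Schatten norms; see also [17]. The norm $S_4$ has Rademacher type 2 constant at most $\sqrt3$. For $1<s\le2$, every matrix martingale satisfies
$$
(s-1)\sum_{t=1}^T\mathbb E\|Q_t-Q_{t-1}\|_{S_s}^2\le\mathbb E\|Q_T\|_{S_s}^2. \tag{2}
$$

## 3 Two Statistical Complexity Measures

**Definition 2.** For a finite set $J$ and bounded sets $\mathcal A,\mathcal C\subset\mathbb R_+^J$, let
$$
\kappa_m=\sup_{\eta\in\mathcal A,\ \xi_1,\dots,\xi_m\in\mathcal C}\frac1m\Big\langle\eta,\Big(\sum_{i=1}^m\xi_i^2\Big)^{1/2}\Big\rangle,\qquad
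\lambda_N=\sup_{\eta_1,\dots,\eta_N\in\mathcal A,\ \xi\in\mathcal C}\frac1N\Big\langle\max_{k\le N}\eta_k,\ \xi\Big\rangle .
$$
For a sign invariant pair, we take $\mathcal A$ and $\mathcal C$ to be the sets of nonnegative vectors in $\mathcal H$ and $\mathcal X$.

The quantity $\kappa_m$ measures the noise collected by one hypothesis from many instances. The quantity $\lambda_N$ measures how well one instance can reward many hypotheses on disjoint coordinates. Each is an obstruction to statistical learning.

**Lemma 2.** *For a sign invariant pair, $\kappa_m\le\sqrt2\,\mathcal R_m$ and $\lambda_{2^n}\le\mathcal R_n$.*

The next lemma says that an adversary can at most multiply the two corresponding sample sizes. To cover matrices, we allow each coordinate to carry a vector.

Call a convex subset $G$ of the unit ball of a finite dimensional norm $|\cdot|$ *$n$-regular* if every $G$-valued martingale satisfies $\sum_t\mathbb E|Q_t-Q_{t-1}|^2\le5n$. The interval $[-1,1]$ is $n$-regular for all $n\ge1$.

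**Lemma 3 (Key Technical Lemma).** *Let $T\ge mn$ and $2\le N\le4^n$. For each $j\in J$, let $G_j$ be $n$-regular for a norm $|\cdot|_j$. Let $\eta\in\mathcal A$ and $Q^j\in G_j$ be arbitrary functions of $\epsilon_1,\dots,\epsilon_T$. Let $\xi_t\in\mathcal C$ and $y_t^j$ be predictable, with dual norms $|y_t^j|_j^*\le\xi_t[j]$. Then*
$$
\frac1T\,\mathbb E\sum_{j\in J}\eta[j]\Big\langle Q^j,\sum_{t=1}^T\epsilon_ty_t^j\Big\rangle\le13\,\kappa_m+3\,\lambda_N .
$$

The idea is to treat each coordinate $\eta[j]$ as a likelihood, and to split time according to how much information it has yet to reveal. The final stretch, which carries information $O(n)$, is controlled by $\kappa_m$. At earlier times the coordinate typically has still to grow by a factor $N$, and such growth is controlled by $\lambda_N$.

## 4 Main Result : The Quadratic Law

**Theorem 4.** *Let $\mathcal H$ and $\mathcal X$ be block invariant for the same decomposition. For every $n\ge1$ and $T\ge n^2$,*
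$$
\mathfrak R_T\le66\,\mathcal R_n\qquad\text{and hence}\qquad\mathcal V_T\le1200\,\mathcal V_n^{\rm iid}.
$$
*In the sign invariant case we have, more precisely, $\mathfrak R_T\le13\kappa_m+3\lambda_{2^n}$ whenever $T\ge mn$.*

The comparison of values also holds for the class of all convex losses with subgradients in $\mathcal X$, and for supervised learning with the absolute loss. These classes have the same online value as the linear class and no smaller statistical value [19, Sections 7.1 and 8.1].

In particular, a statistical rate $Vn^{-1/q}$ implies an online rate $KVn^{-1/(2q)}$. By the universality theorem of [18], mirror descent attains the latter up to a factor $O(\log^2n)$ for large $n$.

### 4.1 Dual Learning Problem

For dual sign invariant pairs, the square appears in the type constant.

**Theorem 5.** *For every dual sign invariant pair and every $p\in(1,2]$,*
$$
C_p\le400\,(C_p^{\rm iid})^2 .
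$$

Mirror descent with a suitable regularizer has average regret $O(C_2/\sqrt n)$ [18]. So its guarantee is quadratic in the Rademacher type 2 constant, where the bound of [19] gives a fifth power.

## 5 Lower Bounds and Examples

### 5.1 Example : A Tree Norm

**Theorem 6.** *For every $m\ge2$ there are a dimension $d$ and an orthogonally invariant norm on $\mathbb R^{d\times d}$ whose dual pair satisfies*
$$
\mathcal R_n\le K\sqrt{m/n}\quad\text{for all }n,\qquad\mathfrak R_{m^2}\ge\tfrac18 .
$$
*Moreover, $C_p^{\rm iid}\le Km^{1/q}$ and $C_p\ge m^{2/q}/8$ for every $p\in(1,2]$. The same holds for the restriction to diagonal matrices, which is a sign and permutation invariant norm on $\mathbb R^d$.*

Thus the threshold $n^2$ in Theorem 4 cannot be replaced by $o(n^2)$, whatever the constant. The exponent in Theorem 5 cannot be lowered either.

### 5.2 Example : Halving the Exponent

**Corollary 7.** *For every $q\in[2,\infty)$ there is a pair of convex, sign invariant sets of finitely supported sequences with $\mathcal R_n\asymp n^{-1/q}$ and $\mathfrak R_n\asymp n^{-1/(2q)}$.*

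### 5.3 Example : One Invariant Set Is Not Enough

This is the familiar threshold example. Let $d=2^T$, let $\mathcal H$ be the $\ell_1^d$ ball, and let $\mathcal X$ be the absolute convex hull of the vectors $(-1,\dots,-1,1,\dots,1)$. The maximal inequality for a random walk gives $\mathcal R_n\le K/\sqrt n$, while binary search gives $\mathfrak R_T=1$. The same holds with the two sets exchanged.

## 6 Detailed Proofs

### 6.1 Statistical Lower Bounds

**Proof of Lemma 1.** Take $x_1,\dots,x_n$ attaining $\mathcal R_n$, put $\gamma=1/5$, and draw $\theta\in\{\pm1\}^n$ uniformly. Each sample point is $z_t=s_tx_{I_t}$, where $I_t$ is uniform on $[n]$ and the sign $s_t$ has mean $\gamma\theta_{I_t}$. The mean loss vector is $\frac\gamma n\sum_i\theta_ix_i$. So the optimal risk averages to $-\gamma\mathcal R_n$.

Reveal all pairs $(I_t,s_t)$ to the learner, and let $D_i=\sum_{t:I_t=i}s_t$. The posterior mean of $\theta_i$ is $\tanh(D_i\operatorname{artanh}\gamma)=\gamma c_iD_i$, where $c_i\in[0,1]$ depends only on $|D_i|$. Every proper learner therefore has expected risk at least $-\frac{\gamma^2}n\mathbb E\|\sum_ic_iD_ix_i\|$.

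The law of $(D_i)$ is sign invariant. By contraction and then symmetrization,
$$
\mathbb E\Big\|\sum_ic_iD_ix_i\Big\|\le\mathbb E\Big\|\sum_iD_ix_i\Big\|=\mathbb E\Big\|\sum_tz_t\Big\|\le(2+\gamma)\,n\mathcal R_n .
$$
The expected excess risk is thus at least $\gamma(1-\gamma(2+\gamma))\mathcal R_n\ge\mathcal R_n/9$. ∎

**Proof of Lemma 2.** Sign invariance of $\mathcal H$ gives $\langle\eta,|y|\rangle\le\|y\|$ for $\eta\in\mathcal A$. The first claim now follows from Khintchine's inequality, $(\sum_i\xi_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_i\epsilon_i\xi_i|$.

For the second, fix $\xi\in\mathcal C$ and index $2^n$ elements of $\mathcal A$ as $\eta_s$, $s\in\{\pm1\}^n$. Let $s(j)$ maximize $\eta_s[j]$, and set $x_i[j]=s_i(j)\xi[j]$. Then $x_i\in\mathcal X$, and $\sum_i\epsilon_ix_i[j]=n\xi[j]$ when $\epsilon=s(j)$. Hence
$$
n\mathcal R_n\ge\mathbb E\Big\langle\eta_\epsilon,\Big|\sum_i\epsilon_ix_i\Big|\Big\rangle\ge n2^{-n}\big\langle\max_s\eta_s,\xi\big\rangle .\qquad∎
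$$

### 6.2 Sampling and Change of Measure

Let $I_1,\dots,I_m$ be independent uniform elements of $[T]$. For $u\in\mathbb R_+^T$ put
$$
S(u)=\mathbb E_I\Big(\sum_{i=1}^mu_{I_i}^2\Big)^{1/2}.
$$
This functional is monotone and subadditive. For a sequence of vectors we apply it coordinatewise.

**Utility Lemma 8.**

*(a) Let $\eta$ be a random element of $\mathcal A$, let $\xi\in\mathcal C$ be fixed, and let $E_j$ be events of probability at most $1/N$. Then $\mathbb E\sum_j\xi[j]\eta[j]\mathbf 1_{E_j}\le2\lambda_N$.*

*(b) If $T\ge mn$, $\gamma\in[0,1]^T$ and $\sum_t\gamma_t^2\le cn$, then $\sum_tu_t\gamma_t\le\frac Tm\sqrt{1+c}\;S(u)$.*

**Proof.** Let $(U_i,\Gamma_i)_{i\le k}$ be independent copies of a pair with $U\ge0$ and $0\le\Gamma\le1$. For $s\in\{1,2\}$ with conjugate exponent $s'$, Hölder's inequality gives
$$
\|(U_i)\|_{s'}\ge\sum_iU_i\Gamma_i\Big(1+\sum_{l\ne i}\Gamma_l^s\Big)^{-1/s}.
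$$
By independence and Jensen's inequality,
$$
k\,\mathbb E[U\Gamma]\le(1+k\,\mathbb E\Gamma^s)^{1/s}\,\mathbb E\|(U_i)\|_{s'} .
$$
For (a), take $s=1$, $k=N$ and $(U,\Gamma)=(\eta[j],\mathbf 1_{E_j})$. Use the same $N$ independent repetitions for every $j$, multiply by $\xi[j]$ and sum. For (b), take $s=2$, $k=m$ and $(U,\Gamma)=(u_{I_1},\gamma_{I_1})$. ∎

We next set up a change of measure. Let $w\ge0$ be a function of $\epsilon_1,\dots,\epsilon_T$, and put $w_t=\mathbb E_tw$. Write $w_t=w_{t-1}(1+\beta_t\epsilon_t)$ with $\beta_t\in[-1,1]$ predictable, taking $\beta_t=0$ when $w_{t-1}=0$. Define
$$
\rho_t=\prod_{s\ge t}(1+\beta_s\epsilon_s),\qquad A_t=\sum_{s\ge t}\beta_s^2 .
$$
Then $w=w_{t-1}\rho_t$ and $\mathbb E_{t-1}\rho_t=1$.

Let $\tilde{\mathbb E}$ refer to the law under which $\epsilon_t$ has conditional mean $\beta_t$. Thus $\tilde{\mathbb E}_{t-1}Y=\mathbb E_{t-1}[\rho_tY]$ and $\mathbb E[wY]=w_0\tilde{\mathbb E}Y$. Since $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})\le e^{-\beta^2/8}$, backward induction gives
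$$
\mathbb E_{t-1}\big[\rho_t^{1/2}e^{A_t/8}\big]\le1. \tag{3}
$$

**Proof of Lemma 3.** Fix $j$ and use this construction with $w=\eta[j]$. Abbreviate $Q=Q^j$, $y_t=y_t^j$ and $u_t=\xi_t[j]$.

*Step 1: the motion of $Q$.* Let $Q_t=\tilde{\mathbb E}_tQ\in G_j$ and $\delta_t=\frac12|Q_t-Q_{t-1}|_j\in[0,1]$. Then
$$
\tilde{\mathbb E}[\epsilon_t\langle Q,y_t\rangle]
=\tilde{\mathbb E}\big[\beta_t\langle Q_{t-1},y_t\rangle+\epsilon_t\langle Q_t-Q_{t-1},y_t\rangle\big]
\le\tilde{\mathbb E}\big[u_t(|\beta_t|+2\delta_t)\big].
$$
Put $B_t=\sum_{s>t}\delta_s^2$ and $\gamma_t'=\delta_t\mathbf 1\{B_t\le5n/2\}$. Regularity, applied conditionally, gives $\tilde{\mathbb E}_tB_t\le5n/4$. Since $u_t\delta_t$ is known at time $t$, Markov's inequality gives $\tilde{\mathbb E}[u_t\delta_t]\le2\tilde{\mathbb E}[u_t\gamma_t']$. Also $B_t$ is nonincreasing, so $\sum_t\gamma_t'^2\le1+5n/2$ on every path. We have shown that
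$$
\tilde{\mathbb E}\Big\langle Q,\sum_t\epsilon_ty_t\Big\rangle\le\tilde{\mathbb E}\sum_tu_t\big(|\beta_t|+4\gamma_t'\big),\qquad\sum_t\gamma_t'^2\le\tfrac72n. \tag{4}
$$

*Step 2: late times.* Let $\gamma_t=|\beta_t|\mathbf 1\{A_t\le12\ln N\}$. Since $A_t$ is nonincreasing, $\sum_t\gamma_t^2\le12\ln N\le17n$. Apply Lemma 8(b) to $\gamma$ and $\gamma'$ on each path, and note that $\sqrt{18}+4\sqrt{9/2}<13$. Multiplying (4) by $w_0$ gives
$$
\mathbb E\Big[w\Big\langle Q,\sum_t\epsilon_ty_t\Big\rangle\Big]\le\frac{13T}m\,\mathbb E[wS(u)]+\sum_t\mathbb E\big[wu_t\mathbf 1\{A_t>12\ln N\}\big].
$$
By Definition 2, the first terms sum over $j$ to at most $13T\kappa_m$.

*Step 3: early times.* If $A_t>12\ln N$ and $\rho_t\le N$, then $\rho_t\le N^{-1}\rho_t^{1/2}e^{A_t/8}$. Hence (3) gives
$$
\mathbb E\big[wu_t\mathbf 1\{A_t>12\ln N\}\big]\le\mathbb E\big[wu_t\mathbf 1\{\rho_t>N\}\big]+\frac1N\mathbb E[wu_t].
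$$
Now sum over $j$. Given the first $t-1$ signs, $\xi_t$ is fixed, and each event $\{\rho_t>N\}$ has probability at most $1/N$. By Lemma 8(a) the first terms contribute at most $2\lambda_N$. The second terms contribute $\mathbb E\langle\eta,\xi_t\rangle/N\le\lambda_N$. Summing over $t$ completes the proof. ∎

### 6.3 Proof of Theorem 4

The statement about values follows from the one about complexities by (1) and Lemma 1. Fix an $\mathcal X$-valued tree, and put $M=\sum_t\epsilon_tx_t$. Choose $h(\epsilon)\in\mathcal H$ with $\langle h(\epsilon),M\rangle=\|M\|$.

In the sign invariant case, apply Lemma 3 with
$$
G_j=[-1,1],\quad\eta=|h(\epsilon)|,\quad Q^j=\operatorname{sign}h(\epsilon)[j],\quad y_t^j=x_t[j],\quad\xi_t=|x_t|,\quad N=2^n.
$$
This proves the last assertion of the theorem.

For general blocks, the diagonal elements of $\mathcal H$ and $\mathcal X$ form a sign invariant pair with statistical complexity at most $\mathcal R_n$. Write $\kappa$ and $\lambda$ for its parameters $\kappa_n$ and $\lambda_{2^n}$. By Lemma 2, $\kappa\le\sqrt2\,\mathcal R_n$ and $\lambda\le\mathcal R_n$. The diagonal sets contain the singular value vectors of the original sets. They are closed under zeroing entries and under permuting entries within a block.

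We suppress the block index. All definitions below are made within a block, and all sums pairing $\mathcal H$ with $\mathcal X$ also run over blocks. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros, and $\|y\|_{(a)}=\sum_{i\le a}\sigma_i(y)$. The indices $a,b,i$ are at most the smaller dimension of the block, and *$b$ is always a power of two*.

*Step 1: layers.* For $h\in\mathcal H$ let $\eta_b(h)=\sigma_b(h)-\sigma_{2b}(h)$. Then
$$
\sum_{b\ge i}\eta_b(h)\le\sigma_i(h),\qquad\langle h,y\rangle\le2\sum_b\eta_b(h)\|y\|_{(b)}. \tag{5}
$$
The first inequality telescopes. The second follows from von Neumann's trace inequality, summation by parts, and the bound $\|y\|_{(a)}\le2\|y\|_{(b)}$ for $b\le a<2b$.

For $x\in\mathcal X$, a singular value decomposition gives $x=\sum_ac_aP_a$. Here $c_a=\sigma_a(x)-\sigma_{a+1}(x)$, and $P_a$ is a partial isometry of rank $a$. Define
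$$
x^{(b)}=\sum_{b/n\le a\le2^nb}c_aP_a,\qquad\xi_b(x)=\sum_{b/n\le a\le2^nb}c_a\min(a,b).
$$

*Step 2: the discarded layers are small.* The vector $(\sigma_{\lceil i/n\rceil}(x))_i$ is a sum of $n$ disjointly supported diagonal elements of $\mathcal X$, one for each residue of $i$ modulo $n$. Therefore, by (5),
$$
n\kappa\ge\sum_i\sigma_i(h)\sigma_{\lceil i/n\rceil}(x)\ge\sum_{a,b}\eta_b(h)\,c_a\min(b,na).
$$
Stretching $h$ in the same way gives
$$
2^n\lambda\ge\sum_i\sigma_{\lceil i/2^n\rceil}(h)\sigma_i(x)\ge\sum_{a,b}\eta_b(h)\,c_a\min(2^nb,a).
$$
Use the first bound for $a<b/n$ and the second for $a>2^nb$. Since $\|P_a\|_{(b)}=\min(a,b)$, we obtain
$$
\sum_b\eta_b(h)\,\|x-x^{(b)}\|_{(b)}\le\kappa+\lambda. \tag{6}
$$

*Step 3: regularity.* Define
$$
G_b=\{Q:\|Q\|_{\rm op}\le1,\ \|Q\|_{S_1}\le b\},\qquad|Q|_b=\max_{b/n\le a\le2^nb}\frac{\|Q\|_{(a)}}{\min(a,b)} .
$$
Then $\|y\|_{(b)}=\max_{Q\in G_b}\langle Q,y\rangle$. The set $G_b$ lies in the unit ball of $|\cdot|_b$, and $|x^{(b)}|_b^*\le\xi_b(x)$.

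Let $s=2n/(2n-1)$. Hölder's inequality, applied separately for $a\le b$ and $a>b$, gives
$$
|Q|_b^2\le\frac nb\|Q\|_{S_2}^2+2b^{-2/s}\|Q\|_{S_s}^2 .
$$
On $G_b$ we have $\|Q\|_{S_2}^2\le b$ and $\|Q\|_{S_s}^2\le b^{2/s}$. By (2), a $G_b$-valued martingale has $\sum_t\mathbb E|Q_t-Q_{t-1}|_b^2\le n+2(2n-1)$. Hence $G_b$ is $n$-regular.

*Step 4: the two complexity measures.* Let $\mathcal A=\{(\eta_b(h))_b:h\in\mathcal H\}$ and $\mathcal C=\{(\xi_b(x))_b:x\in\mathcal X\}$. We claim that these sets satisfy
$$
\kappa_n\le\kappa,\qquad\lambda_{4^n}\le4\lambda. \tag{7}
$$
Since $\xi_b(x)\le\sum_{i\le b}\sigma_i(x)$, Minkowski's inequality and (5) give, for $z_1,\dots,z_n\in\mathcal X$,
$$
\sum_b\eta_b(h)\Big(\sum_l\xi_b(z_l)^2\Big)^{1/2}\le\sum_i\sigma_i(h)\Big(\sum_l\sigma_i(z_l)^2\Big)^{1/2}\le n\kappa .
$$
This is the first claim.

For the second, note that if $a\ge b/n$, at least half of the integers $i\le\min(a,b)$ satisfy $i\ge b/(2n)$. Hence $\xi_b(x)\le2\sum_{b/(2n)\le i\le b}\sigma_i(x)$. Given $h_1,\dots,h_{4^n}\in\mathcal H$, let $k(b)$ maximize $\eta_b(h_k)$, and put $E_i=\{k(b):i\le b\le2ni\}$. Since $b$ is a power of two, $|E_i|\le2+\log_2n\le2^n$. By (5),
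$$
4^{-n}\sum_b\xi_b(x)\max_k\eta_b(h_k)\le2\cdot4^{-n}\sum_i\sigma_i(x)\sum_{k\in E_i}\sigma_i(h_k)\le4\lambda .
$$
The last step is Lemma 8(a) for the diagonal pair, with $k$ uniform on $[4^n]$ and $N=2^n$. This proves (7).

*Step 5: conclusion.* By (5) and (6),
$$
\|M\|\le2\sum_b\eta_b(h(\epsilon))\Big\|\sum_t\epsilon_tx_t^{(b)}\Big\|_{(b)}+2T(\kappa+\lambda).
$$
Choose $Q^b\in G_b$ attaining the norms on the right. Apply Lemma 3 with $m=n$ and $N=4^n$, where $J$ is the set of pairs (block, $b$). With (7) this gives
$$
\mathfrak R_T\le2(13\kappa+12\lambda)+2(\kappa+\lambda)\le(28\sqrt2+26)\,\mathcal R_n\le66\,\mathcal R_n.\qquad∎
$$

### 6.4 Proof of Theorem 5

Let $\tau=C_p^{\rm iid}\ge1$, $n=\lceil(8\tau)^q\rceil$ and $N=2^n$. Then $64\le n\le(9\tau)^q$. By Lemma 2, $\lambda_N\le\mathcal R_n\le\tau n^{-1/q}\le1/8$.

*Step 1: small powers of a density.* For a dual pair, $N\lambda_N$ is the largest dual norm of a maximum of $N$ nonnegative elements of $\mathcal H$. Grouping the terms of the maximum shows that $\lambda_{N^k}\le\lambda_N^k\le8^{-k}$.

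Let $\xi\ge0$ be fixed, and let $\rho\ge0$ be a random vector with $\mathbb E\rho[j]\le1$ for all $j$. Apply Lemma 8(a) with $\eta$ a nonnegative norming functional of $\xi\mathbf 1\{\rho>N^k\}$. This gives
$$
\mathbb E\|\xi\mathbf 1\{\rho>N^k\}\|\le2\cdot8^{-k}\|\xi\|.
$$
The norm on the left never exceeds $\|\xi\|$, and $\rho^{1/n}\le2+\sum_{k\ge1}2^k\mathbf 1\{\rho>N^k\}$. Therefore
$$
\big(\mathbb E\|\xi\rho^{1/n}\|^2\big)^{1/2}\le\Big(2+\sqrt2\sum_{k\ge1}2^{-k/2}\Big)\|\xi\|\le6\|\xi\|. \tag{8}
$$

*Step 2: one coordinate.* Let $M=\sum_{t\le T}\epsilon_tx_t$ with $x_t$ predictable, and put $\xi_t=|x_t|$. Pad with zeros so that $T=mn$ for an integer $m$. By duality, choose a random $\eta\ge0$ with
$$
\mathbb E\|\eta\|_*^q\le1,\qquad\mathbb E\langle\eta,|M|\rangle=(\mathbb E\|M\|^p)^{1/p}.
$$

Fix $j$ and use the change of measure with $w=\eta[j]$. Let $u_t=\xi_t[j]$, and let $Z_t=\rho_t^{-1/2}e^{A_t/8}$, which is defined almost surely under the new law. By (3), $\tilde{\mathbb E}_{t-1}Z_t\le1$. We also have
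$$
\sum_t\big(|\beta_t|e^{-A_t/(8n)}\big)^2\le\int_0^\infty e^{-a/(4n)}\,da=4n,\qquad e^{A_t/(8n)}=Z_t^{1/n}\rho_t^{1/(2n)}\le Z_t^{2/n}+\rho_t^{1/n}.
$$
Use (4) with $Q=\operatorname{sign}M[j]$. Then apply Lemma 8(b), with $c=4$, to the sequences $\gamma_t'$ and $|\beta_t|e^{-A_t/(8n)}$. We get
$$
\tilde{\mathbb E}\,|M[j]|\le\sqrt5\,n\,\tilde{\mathbb E}\big[4S(u)+S(uZ^{2/n})+S(u\rho^{1/n})\big]. \tag{9}
$$

To remove $Z$, suppose $a_t\ge0$ is predictable, $W_t\ge0$ and $\tilde{\mathbb E}_{t-1}W_t\le1$. Put $\Sigma_t=\sum_{s\le t}a_s$. From $\sqrt v\le1+v$, with the convention $0/0=0$,
$$
\Big(\sum_ta_tW_t\Big)^{1/2}\le\Sigma_T^{1/2}+\sum_ta_t\Sigma_t^{-1/2}W_t .
$$
Since $\sum_ta_t\Sigma_t^{-1/2}\le2\Sigma_T^{1/2}$, it follows that
$$
\tilde{\mathbb E}\Big(\sum_ta_tW_t\Big)^{1/2}\le3\,\tilde{\mathbb E}\,\Sigma_T^{1/2}. \tag{10}
$$
For fixed $I_1,\dots,I_m$, take $a_t=u_t^2\,\#\{i:I_i=t\}$ and $W_t=Z_t^{4/n}$. This is allowed by Jensen's inequality, since $n\ge4$. Hence $\tilde{\mathbb E}S(uZ^{2/n})\le3\tilde{\mathbb E}S(u)$.

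*Step 3: summing the coordinates.* Let $\rho_t$ now denote the vector formed by the densities of all coordinates. Multiply (9) by $w_0$ and sum over $j$ to get
$$
(\mathbb E\|M\|^p)^{1/p}\le\sqrt5\,n\,\mathbb E\big\langle\eta,\ 7S(\xi)+S(\xi\rho^{1/n})\big\rangle .
$$
For any fixed nonnegative vectors $y_1,\dots,y_T$, Khintchine's inequality and the definition of $\tau$ give
$$
\|S(y)\|\le\sqrt2\,\mathbb E_{I,\epsilon'}\Big\|\sum_{i=1}^m\epsilon_i'y_{I_i}\Big\|\le\sqrt2\,\tau\Big(\frac1n\sum_t\|y_t\|^p\Big)^{1/p},
$$
where $\epsilon'$ is a fresh sequence of signs. Apply this on each path. Then use Hölder's inequality, and use (8) conditionally on the first $t-1$ signs. The result is
$$
(\mathbb E\|M\|^p)^{1/p}\le(7+6)\sqrt{10}\;\tau\,n^{1/q}\Big(\sum_t\mathbb E\|x_t\|^p\Big)^{1/p}.
$$
Since $n^{1/q}\le9\tau$, the constant is at most $400\tau^2$. ∎

### 6.5 Proofs of the Lower Bounds

**Proof of Theorem 6.** Let $\mathcal T$ be the set of words of length $1,\dots,m$ over the alphabet $\{\pm1\}^m$. Write $v\preceq w$ if $v$ is a prefix of $w$, and put $\delta=1/(m|\mathcal T|)$.

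*Step 1: the norm.* Assign a positive integer $b_v$ to each $v\in\mathcal T$, and let $d=\max_vb_v$. On $\mathbb R^{d\times d}$ define
$$
\phi_v(y)=\inf_{y=y'+y''}\Big(b_v^{-1/6}\|y'\|_{S_2}+b_v^{1/12}\|y''\|_{S_4}\Big).
$$
This norm is orthogonally invariant, and its Rademacher type 2 constant is at most $1+\sqrt3<3$.

Let $e_v=b_v^{-1/3}\Pi_v$, where $\Pi_v$ is a diagonal projection of rank $b_v$. Then
$$
\phi_w(e_v)\le\min\{(b_v/b_w)^{1/6},(b_w/b_v)^{1/12}\}.
$$
Testing against $b_v^{-2/3}\Pi_v$ shows that $\phi_v(e_v)=1$. Choose the $b_v$ so far apart that $\sum_{v\ne w}\phi_w(e_v)\le\delta$ for every $w$. Then
$$
\Big|\phi_w\Big(\sum_vc_ve_v\Big)-|c_w|\Big|\le\delta\max_v|c_v|. \tag{11}
$$
Our norm is
$$
\|y\|=\Big(\sum_{v\in\mathcal T}\psi_v(y)^m\Big)^{1/m},\qquad\text{where}\quad\psi_v(y)=\max_{w\succeq v}\sum_{v\preceq u\preceq w}\phi_u(y).
$$

*Step 2: the adversary.* Divide $m^2$ rounds into $m$ phases of length $m$. Let $v_k$ be the word spelled by the signs of the first $k$ phases, with $v_0$ empty. In round $i$ of phase $k+1$, play
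$$
x=\sum_{s\in\{\pm1\}^m}s_i\,e_{(v_k,s)} .
$$
A path contains at most one child of $v_k$. By (11), $\psi_v(x)\le1+m\delta$ if $v$ is a child or a prefix of $v_k$, and $\psi_v(x)\le m\delta$ otherwise. Thus $\|x\|\le(2^m+m)^{1/m}+1\le4$.

In $M=\sum_t\epsilon_tx_t$, every coefficient has absolute value at most $m$, and the coefficients at $v_1,\dots,v_m$ equal $m$. Hence, on every path,
$$
\|M\|\ge\psi_{v_1}(M)\ge(1-\delta)m^2\ge m^2/2.
$$
This proves $\mathfrak R_{m^2}\ge1/8$ and $C_p\ge m^{2/q}/8$.

*Step 3: sums along segments.* Fix deterministic matrices $y_i$. Put $Y=\sum_i\epsilon_iy_i$ and $r_v=(\sum_i\psi_v(y_i)^2)^{1/2}$. The numbers $r_v$ are nonincreasing as we move down the tree. Since $m\ge2$, Minkowski's inequality gives
$$
\Big(\sum_vr_v^m\Big)^{1/m}\le\Big(\sum_i\|y_i\|^2\Big)^{1/2}. \tag{12}
$$

If $r_w>0$, the set $\{u\preceq w:r_u\le2r_w\}$ is a path segment ending at $w$. Let $u_0$ be its first vertex, and let $F_w$ be the sum of $\phi_u(Y)$ over the segment. It has at most $m$ vertices, so Cauchy–Schwarz gives
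$$
\mathbb EF_w\le3\sum_u\Big(\sum_i\phi_u(y_i)^2\Big)^{1/2}\le3\sqrt m\,r_{u_0}\le6\sqrt m\,r_w .
$$
Flipping $\epsilon_i$ changes $F_w$ by at most $2\psi_{u_0}(y_i)$. The bounded differences inequality gives $\mathbb P(F_w\ge\mathbb EF_w+t)\le e^{-t^2/(8r_w^2)}$. Consequently $\|F_w\|_{L_{2m}}\le K\sqrt m\,r_w$.

*Step 4: chaining.* Fix $v$, and put $\Lambda_v=(\sum_{w\succeq v}r_w^m)^{1/m}$. For $k\ge0$ let
$$
\mathcal T_k=\{w\succeq v:\ 2^{-k-1}\Lambda_v<r_w\le2^{-k}\Lambda_v\}.
$$
A downward path from $v$ meets $\mathcal T_k$ in a segment. If that segment ends at $w$, it contributes at most $F_w$ to the sum defining $\psi_v(Y)$. Vertices with $r_u=0$ contribute nothing. So $\psi_v(Y)\le\sum_k\max_{w\in\mathcal T_k}F_w$, and
$$
\|\psi_v(Y)\|_{L_m}\le K\sqrt m\sum_k\Big(\sum_{w\in\mathcal T_k}r_w^{2m}\Big)^{1/(2m)}\le K\sqrt m\sum_k2^{-k/2}\Lambda_v\le K\sqrt m\,\Lambda_v .
$$
Every word has at most $m$ prefixes in $\mathcal T$, so $\sum_v\Lambda_v^m\le m\sum_wr_w^m$. With (12) and $m^{1/m}\le2$, we conclude that
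$$
(\mathbb E\|Y\|^m)^{1/m}\le K\sqrt m\Big(\sum_i\|y_i\|^2\Big)^{1/2}.
$$
Thus $C_2^{\rm iid}\le K\sqrt m$ and $\mathcal R_n\le K\sqrt{m/n}$.

The map $(y_i)\mapsto\sum_i\epsilon_iy_i$ has norm at most one from vector valued $\ell_1$ to $L_1$. Complexify, and apply Riesz–Thorin interpolation [2, Theorem 5.1.2] with parameter $2/q$. This gives $C_p^{\rm iid}\le Km^{1/q}$.

Finally, the upper bounds pass to subspaces, and Step 2 used only diagonal matrices. This proves the last assertion. ∎

**Proof of Corollary 7.** Place the diagonal pairs $(\mathcal H_m,\mathcal X_m)$ of Theorem 6 on disjoint sets of coordinates. Let
$$
\mathcal H=\operatorname{conv}\bigcup_{m\ge2}\mathcal H_m,\qquad\mathcal X=\operatorname{conv}\bigcup_{m\ge2}m^{-1/q}\mathcal X_m .
$$
Then $\|\cdot\|$ is the maximum of the norms of the components, and $\mathfrak R_{m^2}\ge m^{-1/q}/8$.

To bound $\mathcal R_n$, we may assume by convexity that each $x_i$ lies in a single component. Suppose $k_m$ of them lie in component $m$, and let $Y_m$ be the norm of their signed sum. Then
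$$
\|Y_m\|_{L_2}\le m^{-1/q}\min\big(k_m,K\sqrt{mk_m}\big)\le Kk_m^{1/p}.
$$
Hence $\mathbb E\max_mY_m\le(\sum_m\mathbb EY_m^p)^{1/p}\le Kn^{1/p}$. That is, $\mathcal R_n\le Kn^{-1/q}$.

Any tree involves finitely many components, so Theorem 4 applies. It gives $\mathcal R_m\ge\mathfrak R_{m^2}/66$ and $\mathfrak R_T\le66\,\mathcal R_{\lfloor\sqrt T\rfloor}$. The lower bound on $\mathfrak R_T$ extends from squares to all $T$ because $T\mathfrak R_T$ is positive and nondecreasing. ∎

## 7 Discussion

Shared symmetry is enough to tie online learning to statistical learning, and its worst case price is exactly a square. Lemma 3 shows where the square comes from. A statistical learner must overcome each of two obstructions, while an adaptive adversary can nest one inside the other. In the tree norm, each of $m$ phases hides a choice among $2^m$ alternatives.

Our lower bounds concern regret, so they limit every guarantee obtained by converting a worst case regret bound to the statistical setting. They do not show that mirror descent actually performs badly on i.i.d. data. Our upper bounds go through the minimax value and give no efficient algorithm. Two questions remain open.

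**Question 1.** Is there an efficient algorithm that attains the bound of Theorem 4, given optimization oracles for $\mathcal H$ and $\mathcal X$?

**Question 2.** For which other families of symmetry groups does the statistical sample complexity control the online one, independently of the dimension? A first case is tensors of order three, with an orthogonal group acting on each factor.
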